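# The Cost of Making Deterministic Coin Weighing Algorithms Resistant to Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a coin weighing problem we have $n$ coins of unknown weights and a spring scale, and we must compute some function of the weights by weighing subsets of the coins. Algorithms that survive incorrect answers are known for several particular problems. We ask what it costs to protect an arbitrary deterministic algorithm.

We show that every problem that can be solved adaptively with $k$ weighings can be solved with $O(k+e+\sqrt{ke\log\log k})$ weighings when $e$ of the answers are arbitrarily wrong. We count weighings only, and not running time.

We then show that this bound is optimal in the worst case, already for coins of two weights, provided that $n$ is large enough in terms of $k$ and $e$. In particular, tolerating a fixed fraction $0<\tau<1/4$ of incorrect answers costs a factor of $\Theta(\log\log k)$ in the worst case. For non-adaptive algorithms a constant factor suffices.

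## 1 Introduction

A weighing problem is given by a set $V\subseteq\mathbb R^n$ and a function $f$ on $V$. A vector $v\in V$ is hidden. A query is a vector $x\in\{0,1\}^n$, and its correct answer is

$$v^Tx .$$

Up to $e$ answers, called *errors*, may be replaced by arbitrary numbers. The task is to output $f(v)$ after as few queries as possible.

An algorithm is *non-adaptive* if its queries are fixed beforehand, and *adaptive* if each query may depend on the earlier answers. All algorithms in this paper are deterministic. We do not discuss missing answers, since an adaptive algorithm can simply repeat an unanswered query.

The best known weighing problem is to reconstruct $v\in\{0,1\}^n$. Without noise, Lindström [11] and Cantor and Mills [5] solved it with an optimal $O(n/\log n)$ queries. In [4], Bshouty and Mazzawi kept this query complexity in the presence of $n^{1-\epsilon}$ errors. They also protected an adaptive algorithm for sparse $(0,1)$-vectors, and gave a noise resistant algorithm for sparse real vectors. Bshouty [3] and Erdoğan, Maringer and Polyanskii [8] showed that $O(n/\log n)$ queries suffice for $(0,1)$-vectors with any fixed fraction of errors below $1/4$.

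In each of these results the noise costs only a constant factor. This suggests the following question.

> Can every weighing algorithm be made resistant to a constant fraction of errors at the cost of a constant factor?

For two-party communication, Schulman [15] answered the corresponding question positively using tree codes. A scale, however, computes only real linear functions of $v$, and a sum of queries is in general not a query. To our knowledge the question has not been studied for weighings. The closest general method is in [8], where one also asks for the binary digits of Reed–Solomon checks. It applies to non-adaptive algorithms for $(0,1)$-vectors and costs $O(\log n)$ queries per error.

For non-adaptive algorithms, standard tools give a positive answer.

**Theorem 1.** *Let $\epsilon>0$. A problem that can be solved without noise by $k\ge1$ non-adaptive queries can be solved in the presence of $e$ errors by $(4+\epsilon)e+O_\epsilon(k)$ non-adaptive queries.*

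In an adaptive algorithm, one wrong answer can make all later queries useless. For such algorithms we show the following.

**Theorem 2.** *A problem that can be solved without noise by $k\ge4$ adaptive queries can be solved in the presence of $e$ errors by*

$$O\left(k+e+\sqrt{ke\log\log k}\right)$$

*adaptive queries. For every $\epsilon>0$ it can also be solved by $(4+\epsilon)e+O_\epsilon(k\log\log k)$ adaptive queries.*

The bounds do not depend on $n$, $V$ or $f$. We make no claim about running time.

Our main result is that the term $\sqrt{ke\log\log k}$ is necessary. Let $n$ be a power of two. Number the coins $0,\dots,n-1$, and identify these numbers with their binary expansions. Let $h_b\in\{0,1\}^n$ be the vector whose entry $y$ is $\langle b,y\rangle \bmod 2$. We denote by $\mathrm{chase}(n,k)$ the problem of finding $b_1,\dots,b_k$ for a hidden $v\in\{0,1\}^n$, where

$$b_0=1,\qquad b_{i+1}=v^Th_{b_i}.$$

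Each answer names the next set to be weighed, so without noise $k$ queries suffice.

**Theorem 3.** *Let $k\ge4$ and $K\geq 1$, and let $n\ge(2048K)^{2K}$ be a power of two. If an adaptive algorithm solves $\mathrm{chase}(n,k)$ with $K$ queries in the presence of $e$ errors, then*

$$K\ \ge\ \max\left(k,\ e,\ \tfrac1{50}\sqrt{ke\log\log k}\right).$$

Together, Theorems 2 and 3 answer the question.

**Corollary 1.** *For $k\geq4$, let $K(k,e)$ be the least number of queries that suffices, in the presence of $e$ errors, for all problems (on any number of coins) that can be solved with $k$ queries without noise. Then*

$$K(k,e)=\Theta\left(k+e+\sqrt{ke\log\log k}\right).$$

Thus $O(k)$ queries suffice for all such problems if and only if $e=O(k/\log\log k)$. Putting $e=\lfloor\tau K\rfloor$ in the two theorems shows that, for every fixed $0<\tau<1/4$, tolerating a fraction $\tau$ of errors takes $\Theta(k\log\log k)$ queries in the worst case. Theorem 3 says nothing about randomized algorithms, or about problems in which $n$ is polynomial in $k$.

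Both proofs explain the factor $\log\log k$. In the upper bound, each check involves polylogarithmically many earlier symbols, spread over all time scales. Its value on a coin therefore has $O(\log\log k)$ binary digits.

In the lower bound, we add up mutual information over logarithmically many time scales. This accounting follows Cohen, Schulman and Srivastava [6], who use it for tree codes in which a piece of the message is determined by the following piece of the codeword alone. Here it is determined only up to a mask that depends on the past. Over a finite field such a mask can hide everything. Over the reals, a mask of $h$ bits per coordinate leaks at least $2^{-O(h)}$ bits per coordinate, and these leaks accumulate.

### 1.1 Applications

Consider the multiple access adder channel with feedback. Each of $n$ users holds one bit $v_i$. In every round each user sends a bit that is determined by $v_i$ and by the earlier outputs of the channel. The output is the integer sum of the bits sent, except that an adversary may replace $e$ outputs by other numbers in $\{0,\dots,n\}$. Everyone sees the same outputs, and a receiver must deduce $f(v)$ from them.

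A query is one round of this channel. Conversely, in any round user $i$ sends one of $0$, $1$, $v_i$ and $1-v_i$, so the output can be computed from two queries. We replace a result outside $\{0,\dots,n\}$ by $0$. An incorrect answer then spoils only its own round. Theorems 2 and 3 give the following.

**Corollary 2.** *For $k\geq4$, in the worst case over $n$ and over the functions that have a noiseless protocol of $k$ rounds, deterministic protocols that tolerate $e$ errors need $\Theta(k+e+\sqrt{ke\log\log k})$ rounds.*

Superconstant lower bounds for interactive coding are known for other multiparty channels under random noise [2, 7].

## 2 Preliminaries

In this section we fix notation and give three lemmas.

We write $[t]=\{1,\dots,t\}$, and $wt(z)$ for the number of non-zero entries of $z$. We write $\log$ for the logarithm to base 2. Entropy and mutual information are denoted by $H(X)$ and $I(X;Y)$.

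**Lemma 4.** [9] *There is $0<\delta_0<1$ such that the following holds for every large enough $N$ divisible by $32$. There is a matrix $\Gamma\in\{0,1\}^{(3N/32)\times N}$, with $32$ ones in each row, in which every set of fewer than $\delta_0N$ columns is linearly independent over $\mathbb Z_2$.*

**Lemma 5.** [14, 16] *If $Y\subseteq\{0,1\}^N$ and $|Y|>\sum_{i<r}\binom Ni$, then there are $r$ coordinates on which the members of $Y$ show all $2^r$ patterns.*

The next lemma says that a real-valued mask must leak. The first inequality in its proof is due to Kaimanovich and Vershik [10].

**Lemma 6.** *Let $X$ be uniform in $\{0,1\}^r$, and let $Z\in\mathbb R^r$ be independent of $X$ and take finitely many values. If $H(X+Z)\le hr$, then*

$$I(X;X+Z)\ge r\,4^{-h-2}.$$

*Proof.* Let $\Delta=I(X;X+Z)=H(X+Z)-H(Z)$. In particular, $H(Z)\le hr$. Let $X_1,X_2,\dots$ be copies of $X$, independent of each other and of $Z$, and put $S_j=Z+X_1+\dots+X_j$. By data processing,

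$$H(S_j)-H(S_{j-1})=I(X_j;S_j)\le I(X_j;X_j+Z)=\Delta .$$

A sum of $m$ independent fair bits takes each value with probability at most $1/\sqrt m$. Therefore

$$\frac r2\log m\le H(X_1+\dots+X_m)\le H(S_m)\le hr+m\Delta .$$

Taking $m=\lceil4^{h+1}\rceil\le4^{h+2}$ gives $\Delta\ge r/m$. □

## 3 Non-constructive Algorithms

In this section we prove the upper bounds, beginning with the non-adaptive case.

### 3.1 Protecting Non-adaptive Algorithms

Theorem 1 follows from the next lemma. The second half of its proof is the distance amplification of Alon, Bruck, Naor, Naor and Roth [1].

**Lemma 7.** *For every $0<\epsilon<1/2$ there is a constant $c$ such that the following holds. For every $M\in\{0,1\}^{r\times n}$ and every integer $q\ge cr$ there is $M'\in\{0,1\}^{q\times n}$ such that*

$$wt(M'z)\ge(1/2-\epsilon)q\quad\text{for all }z\in\mathbb R^n\text{ with }Mz\ne0 .$$

*Proof.* Take $\Gamma$ from Lemma 4 with $10r\le N=O(r)$. As $y$ ranges over $\{0,1\}^N$, the integer vector $\Gamma y$ takes at most $33^{3N/32}\le2^{N/2}$ values. Hence for some $s$ the set $Y=\{y\in\{0,1\}^N:\Gamma y=s\}$ satisfies

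$$|Y|\ge2^{N/2}>\sum_{i\le N/10}\binom Ni .$$

By Lemma 5 there is an $N\times n$ matrix $M_1$ whose columns belong to $Y$ and whose rows include those of $M$. Let $M_2$ be $M_1$ together with $N$ all-ones rows.

Suppose $Mz\neq0$. If $\sum_i z_i\ne0$, then $wt(M_2z)\ge N$. Otherwise $\Gamma M_1z=0$ while $M_1z\ne0$. So the columns of $\Gamma$ in the support of $M_1z$ are dependent over $\mathbb R$, and hence over $\mathbb Q$ and over $\mathbb Z_2$. In both cases $wt(M_2z)\ge\delta_0N$.

Choose $d$ with $(1-\delta_0/2)^d\le\epsilon/2$, and pick $T=\lceil4N/\epsilon^2\rceil$ independent uniform $d$-tuples of rows of $M_2$. Fix a set of at least $\delta_0N$ rows. By Hoeffding's inequality, more than $\epsilon T$ tuples miss it with probability at most $\exp(-2N)$. There are at most $2^{2N}$ such sets, so we can fix tuples for which this never happens.

For each tuple and each function $g:\{0,1\}^d\to\{0,1\}$, form a row by applying $g$ to every column of the tuple. Suppose that the tuple contains a row that is not orthogonal to $z$. Then for some pattern in $\{0,1\}^d$, the entries of $z$ in the columns with that pattern have a non-zero sum. Changing $g$ on this pattern changes the inner product with $z$. So at least half of the rows formed from this tuple are not orthogonal to $z$.

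We have obtained $q_0=O_\epsilon(r)$ rows, of which a fraction of at least $(1-\epsilon)/2$ are not orthogonal to $z$. For $q\ge q_0/\epsilon$, take $\lfloor q/q_0\rfloor$ copies of them and fill up with zero rows. □

*Proof of Theorem 1.* Apply Lemma 7 to the query matrix $M$, with the least $q\ge ck$ for which $(1/2-\epsilon)q>2e$. If $v,v'\in V$ each disagree with at most $e$ of the answers to $M'$, then $wt(M'(v-v'))\le2e$. So $Mv=Mv'$, and $f(v)=f(v')$. Rescaling $\epsilon$ gives the bound. □

### 3.2 A Sparse Tree Code over the Reals

In this subsection we build a linear tree code, in the sense of [15, 12], that has good distance over $\mathbb R$ and can be encoded with small integers.

Fix integers $\lambda\ge1$, $m\ge2$ and $N_0\ge2$, and a prime $p$ with $2^{m+4}\le p\le2^{m+5}$. Put

$$w=\lambda+m+1,\qquad \delta=\frac{m-1}{w}.$$

A *word* is a sequence $u=(u_1,\dots,u_t)$, where $t\le N_0$, of blocks

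$$u_s=(x_{s,1},\dots,x_{s,\lambda},\,y_{s,0},\dots,y_{s,m}).$$

We will choose an integer $P$ and, for $s\in[N_0]$ and $i\in[m]$, a linear form $\sigma_{s,i}$ in the coordinates of $u_1,\dots,u_{s-1}$. A *codeword* is a word that satisfies

$$P\,y_{s,i-1}-y_{s,i}=\sigma_{s,i}(u)\qquad\text{for all }s\in[t],\ i\in[m].\tag{1}$$

**Lemma 8.** *There are $P=O_m(\lambda^2\log N_0)$ and forms $\sigma_{s,i}$ with the following properties.*

*(a) The coefficients of each form are non-negative integers whose sum is less than $P$.*

*(b) If $u_s$ is the first non-zero block of a real codeword of length $t$, then the codeword has at least $\delta(t-s+1)$ non-zero blocks.*

*Proof.* Let $\alpha=(\ln p)/\delta$. We choose all coefficients independently. The coefficient in $\sigma_{s,i}$ of a coordinate of $u_j$ is *active* with probability $\min(1,\alpha/(s-j))$. An active coefficient is uniform in $\{0,\dots,p-1\}$, and the others are zero.

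The expected sum of all the coefficients of $\sigma_{s,1},\dots,\sigma_{s,m}$ is at most $F=mwp\alpha(1+\ln N_0)$. Let $P$ be the least multiple of $p$ above $8F$. The event $\mathcal A_s$ that one of these $m$ forms violates (a) has probability at most $1/8$.

We first obtain (b) over $\mathbb Z_p$, where (1) reads $y_{s,i}=-\sigma_{s,i}(u)$. For $s<t$, let $\mathcal B_{s,t}$ be the event that there is a codeword over $\mathbb Z_p$ of length $t$ whose set $S$ of non-zero positions satisfies

$$\min S=s,\qquad |S|<\delta(t-s+1),\qquad |S\cap[j]|\ge\delta(j-s+1)\ \text{ for }s\le j<t .$$

A shortest counterexample to (b) over $\mathbb Z_p$ gives such an event. Note that $\mathcal B_{s,t}$ depends only on the forms $\sigma_{j,i}$ with $s<j\le t$.

Let $L=t-s+1$. Fix $S$ as above, fix the coordinates $x_{j,1},\dots,x_{j,\lambda},y_{j,0}$ for $j\in S$, and set them to zero for $j\notin S$. The forms then determine the codeword. Expose the forms in order.

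Let $s<j\le t$ with $j\notin S$, and suppose that the non-zero positions before $j$ are those prescribed by $S$. There are at least $\delta(j-s)$ of them, all within distance $j-s$ of $j$. So the probability that no non-zero coordinate has an active coefficient in $\sigma_{j,i}$ is at most $\exp(-\alpha\delta)=1/p$. If one does, $\sigma_{j,i}(u)$ is uniform. Hence $u_j=0$ with conditional probability at most $(2/p)^m$, and

$$\mathbf{Pr}[\mathcal B_{s,t}]\le\sum_Sp^{(\lambda+1)|S|}\left(\frac2p\right)^{m(L-|S|)}\le2^{(m+1)L}\,p^{(w\delta-m)L}\le8^{-L}.$$

We combine these bounds by an induction in the style of Rosenfeld [13]. Let $g_t$ be the probability that no event $\mathcal A_j$ or $\mathcal B_{s,j}$ with $j\le t$ occurs, and let $g_0=1$. If $g_j\ge g_{j-1}/2$ for all $j<t$, then by independence

$$g_{t-1}-g_t\le\frac{g_{t-1}}8+\sum_{s<t}g_s\mathbf{Pr}[\mathcal B_{s,t}]\le g_{t-1}\left(\frac18+\sum_{L\ge2}2^{L-2}8^{-L}\right)\le\frac{g_{t-1}}2 .$$

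Thus $g_{N_0}>0$, and we fix forms for which none of the events occurs.

We pass to $\mathbb R$ by removing factors of $p$, as in [4, Lemma 9]. The real codewords that vanish on a given set of blocks form a subspace defined over $\mathbb Q$. So for every real codeword there is an integer codeword with the same non-zero blocks.

For integer codewords we use induction on $t$. Divide by the largest power of $p$ that divides all entries, and let $s'\ge s$ be the first position that is non-zero modulo $p$. At least $\delta(t-s'+1)$ of the blocks $u_{s'},\dots,u_t$ are non-zero. If $s'>s$, the induction hypothesis for $(u_1,\dots,u_{s'-1})$ gives at least $\delta(s'-s)$ more. □

**Lemma 9.** *Suppose that a codeword of length $s-1<N_0$ has all its entries in $\{0,\dots,P^m-1\}$. For any $x_{s,1},\dots,x_{s,\lambda}\in\{0,1\}$, it extends to a codeword of length $s$ with entries in the same set.*

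*Proof.* Write $\sigma_i=\sigma_{s,i}(u)$. By (a), $0\le\sigma_i\le(P-1)(P^m-1)$. Choose $y_m\in\{0,\dots,P^m-1\}$ such that $P^m$ divides $y_m+\sum_iP^{m-i}\sigma_i$. For $i=m,\dots,1$ put $y_{i-1}=(y_i+\sigma_i)/P$.

Then (1) holds, and by downward induction $0\le y_i\le P^m-1$. The choice of $y_m$ makes $y_0$ an integer. Hence every $y_i=Py_{i-1}-\sigma_i$ is an integer. □

### 3.3 Protecting Adaptive Algorithms

We now prove Theorem 2. The simulation follows the pattern of Schulman's [15].

*Proof.* Let $\mathcal T$ be the noiseless algorithm. We may assume that it never repeats a query and that it halts after at most $k$ queries on any answers. We may also assume $e\ge1$.

Let $N_0=k+e+1$ and $\ell=\lceil\log\log N_0\rceil$. The parameters $0<\epsilon\le1/8$, $m\ge2$ and $\lambda\in[\ell]$ are chosen at the end. Take the code of Lemma 8. A block with entries in $\{0,\dots,P^m-1\}$ and $x$-coordinates in $\{0,1\}$ is described by

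$$r=\lambda+(m+1)\lceil m\log P\rceil=O_m(\ell)$$

binary digits. Let $q=C\ell$, where the integer $C=C(m,\epsilon)\ge8/\epsilon$ is large enough for Lemma 7. Put

$$R=4\lceil\ell/\lambda\rceil,\qquad \gamma=\frac{\delta(1/2-\epsilon)q}{2},\qquad \gamma'=\begin{cases}\gamma&\lambda=1,\\ \ell/\lambda&\lambda>1.\end{cases}$$

Since $\delta\ge1/(4\lambda)$ and $C\ge64$, we have $\gamma\ge2\ell/\lambda$. So $1\le\ell/\lambda\le\gamma'\le\gamma$. The algorithm makes

$$N=\lceil k/\lambda\rceil+\lfloor e/\gamma'\rfloor+1\le N_0$$

steps, and keeps a codeword $u^{(c)}$ for every coin $c$.

For $v\in V$, let $E_v[s,t]$ be the number of answers in steps $s,\dots,t$ that disagree with $v$. Say that $v$ is *close at time $t$* if $E_v[s,t]<\gamma(t-s+1)$ for all $s\in[t]$. The algorithm is given in Figure 1.

> **For** $t=1,\dots,N$ **do**
>
> 1. Choose $\hat v\in V$ that is close at time $t-1$. If there is none, choose any $\hat v\in V$.
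> 2. Run $\mathcal T$ from its start. If it asks a *data query* $x$ of an earlier step, give it $\hat v^Tx$. Any other query becomes a data query of step $t$: ask it $R$ times and give $\mathcal T$ a most frequent answer. Stop after $\lambda$ data queries. If $\mathcal T$ halts sooner, let the remaining data queries be zero vectors.
> 3. Extend each $u^{(c)}$ by Lemma 9, where $x_{t,j}$ is entry $c$ of the $j$th data query of step $t$.
> 4. Let $M_t\in\{0,1\}^{r\times n}$ have the binary digits of $u^{(c)}_t$ as its column $c$. Ask the $q$ rows of the matrix $M_t'$ given by Lemma 7.
>
> **Output** $f(v')$ for any $v'\in V$ with $E_{v'}[1,N]\le e$.

*Figure 1: Simulating an adaptive algorithm in the presence of errors.*

Fix a run of the algorithm. For $z\in\mathbb R^n$, the word $u(z)=\sum_cz_cu^{(c)}$ is a real codeword. Its $x$-coordinates are the inner products of $z$ with the data queries. If $u_j(z)\ne0$, then $M_jz\ne0$, and so $wt(M_j'z)\ge(1/2-\epsilon)q$. Therefore, if $s$ is the first non-zero position of $u(v-v')$, Lemma 8 gives

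$$E_v[s,t]+E_{v'}[s,t]\ge2\gamma(t-s+1)\qquad\text{for }s\le t\le N.\tag{2}$$

Let $v\in V$, and suppose that some query in the noiseless run of $\mathcal T$ on $v$ is not a data query of the first $T$ steps. We claim that

$$E_v[1,T]\ge\gamma'\left(T-\lceil k/\lambda\rceil\right).\tag{3}$$

Call step $t$ *good* if $v$ is close at time $t-1$ and, in the case $\lambda>1$, also $E_v[t,t]<R/2$. In a good step $\hat v$ is close as well. By (2), $\hat v$ and $v$ then agree on all earlier data queries. So the step follows the noiseless run on $v$, and either finishes it or turns $\lambda$ more of its queries into data queries. (For $\lambda=1$, the single data query is selected before any answer of the step is used.) Hence fewer than $\lceil k/\lambda\rceil$ of the first $T$ steps are good.

Now let $t\le T$ be the last time at which $v$ is not close, if there is one. Some interval $[s,t]$ contains at least $\gamma(t-s+1)$ disagreements. Remove it and repeat on the times before $s$. This shows that $v$ fails to be close at no more than $E_v[1,T]/\gamma$ times. Also, at most $2E_v[1,T]/R$ steps contain $R/2$ or more disagreements. Since $1/\gamma+2/R\le\lambda/\ell$, at most $E_v[1,T]/\gamma'$ steps are not good. This proves (3).

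Suppose that $v,v'\in V$ each disagree with at most $e$ answers and that $f(v)\ne f(v')$. Let $s$ be the first non-zero position of $u(v-v')$, or $N+1$ if there is none. The two vectors agree on all data queries before step $s$. These cannot include the whole noiseless run of either vector, since $\mathcal T$ would then give both the same output. So (3) applies to both, with $T=s-1$. Adding (2), we get

$$2e\ge2\gamma'\left(s-1-\lceil k/\lambda\rceil\right)+2\gamma(N-s+1)\ge2\gamma'\left(N-\lceil k/\lambda\rceil\right)>2e .$$

This contradiction shows that the output is correct.

It remains to count the queries. A step asks at most $\lambda R+q\le(1+\epsilon)q$ of them, so the total is at most

$$(1+\epsilon)\,q\left(\frac k\lambda+\frac e{\gamma'}+2\right).\tag{4}$$

For the first bound take $m=2$, $\epsilon=1/8$ and $\lambda=\min(\ell,\lceil\sqrt{k\ell/e}\,\rceil)$. Then (4) is

$$O(k\ell/\lambda+e\lambda+\ell)=O\left(k+e+\sqrt{ke\ell}\right).$$

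For the second take $\lambda=1$ and $m$ so large that $\delta\ge1-\epsilon$. Then (4) is $(4+O(\epsilon))e+O_\epsilon(k\ell)$.

If $e\le k^2$, then $\ell=O(\log\log k)$. If $e>k^2$, then $k\ell=O(\sqrt e\log\log e)$. In that case $\sqrt{ke\ell}=O(e)$, and the term $O_\epsilon(k\ell)$ is at most $\epsilon e+O_\epsilon(1)$. Rescaling $\epsilon$ finishes the proof. □

## 4 The Lower Bound

In this section we prove Theorem 3. We first reduce it to a game in which the adversary decides only later which of its answers were errors. We then give a strategy for the adversary.

### 4.1 The Retraction Game

A position of the game consists of the following.

- A list of *bits* $\xi_1,\dots,\xi_j$, which are variables with values in $\{0,1\}$.
- A list of *queries*, some of them marked as *retracted*. Each is a $\{0,1\}$-valued function of the bits that existed when it was asked. We denote by $U$ the real linear span of the queries that are not retracted.
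- A *chain* $\eta_0,\dots,\eta_p$, which is a subsequence of the bits with $\eta_0,\dots,\eta_{p-1}\in U$ and $\eta_p\notin U$. We call $p$ the *progress*.

At the start there is one bit, there are no queries, and $p=0$.

In a *move*, the questioner asks any query. If this brings $\eta_p$ into $U$, a new bit is created and appended to the chain. The new bit is not in $U$, since no query depends on it.

After any move the adversary may retract queries. The chain is then cut just after its first member that is not in $U$. Bits that are cut off remain in the list, but never return to the chain.

**Lemma 10.** *Suppose that the adversary can ensure that after $K$ moves the progress is less than $k$ and at most $e$ queries are retracted. If $n\ge64\cdot128^KK!$ is a power of two, then no algorithm solves $\mathrm{chase}(n,k)$ with $K$ queries in the presence of $e$ errors.*

*Proof.* We may assume that the algorithm asks exactly $K$ queries. We turn each of them into a move and follow the adversary's strategy.

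We maintain a vector $v\in\{0,1\}^n$, a label in $\{0,\dots,n-1\}$ for each bit, and disjoint sets of coins $C_\xi$ for $\xi\in\{0,1\}^j$, called *cells*. The cells have a common size $M$, which is a power of two. Between moves the following hold.

1. If the $i$th bit has label $b$, then $h_b$ equals $\xi_i$ on $C_\xi$. If a query of the algorithm became the move $\phi$, then it equals $\phi(\xi)$ on $C_\xi$.
2. The vector $v$ agrees with the answers to all queries that are not retracted. The labels of $\eta_0,\dots,\eta_p$ are the numbers $b_0,\dots,b_p$ defined by $v$.
3. Exactly half of the entries of $v$ in each cell are ones.

Initially the only bit has label $1$, the two cells are the two sides of $h_1$, and $v$ is any vector that satisfies (3). Each move will divide $M$ by at most $8$. So, with $D=8\cdot16^K$, we always have

$$M\ge\frac n{2\cdot8^K}\ge4DK!.$$

We use two operations on $v$. By (1), both preserve (2).

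*Balancing.* Suppose that a cell contains between $M/4$ and $3M/4$ ones. Select disjoint subsets of it, of even sizes and of total size $M/2$. We can permute the entries of $v$ inside the cell so that each selected subset is exactly half ones.

*Shifting.* The space $U$ has a basis of at most $K$ functions with values in $\{0,1\}$, and $\eta_p\notin U$. By Cramer's rule there is an integer vector $(z_\xi)$, with $|z_\xi|\le K!$, that is orthogonal to $U$ and not to $\eta_p$. When (3) holds, we may choose $c\in\{0,\dots,D\}$ and add $cz_\xi$ to the number of ones in each $C_\xi$. This number stays between $M/4$ and $3M/4$. The $D+1$ choices of $c$ give distinct values of $b_{p+1}$.

Now let the algorithm ask $x$. Replace each cell by a half of it on which $x$ is constant, and balance. The constants define the move $\phi$. If $\phi$ does not bring $\eta_p$ into $U$, answer $v^Tx$.

Otherwise we need a label for the new bit. Call $b$ *good* if $h_b$ takes each of the values $0$ and $1$ on at least a quarter of every cell. By Parseval's identity, each cell $C$ satisfies

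$$\sum_b\Big(\sum_{y\in C}(-1)^{\langle b,y\rangle}\Big)^2=nM .$$

So a cell rules out fewer than $4n/M\le8^{K+1}$ values of $b$. There are at most $2^K$ cells, and hence fewer than $D$ values are not good.

Shift, using the space $U$ from before the move, so that $b_{p+1}$ is good. Answer $v^Tx$, and give the new bit the label $b_{p+1}$. In each cell select $M/4$ coins on each side of $h_{b_{p+1}}$ as the two new cells, and balance. This changes neither $v^Tx$ nor $b_{p+1}$, so (1)–(3) hold again. Retractions also preserve them.

After $K$ moves we have $p<k$. Shifting with $c=0$ and with $c=1$ gives two vectors with different values of $b_{p+1}$. Each disagrees with at most $e$ answers, so the algorithm fails on one of them. □

### 4.2 A Strategy for the Adversary

Call a triple $(W,\rho,\tau)$ *enforceable* if, from every position, the adversary can play the next $W$ moves so that

- it retracts at most $\tau W$ queries, all of them asked during these moves, and
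- at the end the progress has grown by at most $\rho W$.

In such a play the initial chain remains a prefix of the chain throughout, since no older query is retracted. The triple $(1,1,0)$ is enforceable. The next lemma halves the rate of progress.

**Lemma 11.** *Let $0<\rho,\theta\le1$. If $(W,\rho,\tau)$ is enforceable, then so is $(NW,\rho/2,\tau+\theta)$ for some $N$ with $\log N\le2^{306/(\rho\theta)}$.*

*Proof.* Put

$$\beta=\lceil16/\theta\rceil,\qquad t=\beta/\rho,\qquad J=\lceil2^{17t}\rceil,\qquad N=\beta^J .$$

Then $16\le t\le17/(\rho\theta)$, and $\log N\le2^{18t}\le 2^{306/(\rho\theta)}$.

The adversary plays $N$ *rounds* of $W$ moves, each by the given strategy. After each round it performs a *cleanup*. It looks for a set of queries, asked since the first round began, whose retraction lowers the progress by some $d\ge1$ and whose size is at most $\theta d/\rho$. It retracts such a set, and repeats until there is none.

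The rounds raise the progress by at most $\rho WN$ in total, and the progress never falls below its initial value. So the cleanups lower it by at most $\rho WN$, and retract at most $\theta WN$ queries. This gives the required bound on retractions.

Suppose that in some play the progress grows by more than $\rho WN/2$, and fix this play. For an interval $A$ of rounds, let $G_A$ be the set of bits of the final chain that were created during $A$. These bits belong to the chain from their creation onwards. Therefore

$$|G_A|\le\rho W|A|\quad\text{for every }A,\qquad |G_{[N]}|>\rho WN/2.\tag{5}$$

Let $A$ be a non-empty interval, and let $B$ be an interval that starts right after $A$ and satisfies

$$|G_B|\ge\rho W|A|/\theta.\tag{6}$$

We claim that every bit in $G_A$ is a linear combination of queries asked before $A$ and queries asked in $B$. Suppose that some bit is not, and consider the position after the cleanup at the end of $B$. Retracting the remaining queries of $A$ would leave this bit outside $U$, and so would cut all of $G_B$ off the chain. There are at most $W|A|$ such queries. By (6) the cleanup would not have stopped, which proves the claim.

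Now regard all bits created in the game as independent fair random bits. The queries of the fixed play become random variables. Let $Y_A$ be the list of the queries asked in $A$, together with the bits in $G_A$. By (5), $H(Y_A)\le2W|A|$.

For $A$ and $B$ as above, suppose that $r=|G_A|\ge1$, and let $X\in\{0,1\}^r$ list the bits in $G_A$. By the claim there is a function $Z$ of the queries asked before $A$ such that $X+Z$ is a function of the queries asked in $B$. So $H(X+Z)\le W|B|$. The vector $Z$ depends only on bits created before $A$, and is therefore independent of $X$. Lemma 6 gives

$$I(Y_A;Y_B)\ge I(X;X+Z)\ge r\,4^{-W|B|/r-2}.\tag{7}$$

For $0\le j\le J$, divide $[N]$ into consecutive intervals of length $\beta^j$, and let $T_j$ be the sum of $H(Y_A)$ over these intervals. Then $T_0\le2WN$ and $T_J\ge0$. We show that $T_j-T_{j+1}$ is too large for this to be possible.

Fix $j<J$ and let $L=\beta^j$. Each interval $F$ of level $j+1$ consists of $\beta$ intervals of length $L$, its *children*. Call $F$ *rich* if $|G_F|\ge\rho W\beta L/4$. By (5), more than a third of the $N/(\beta L)$ intervals are rich.

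In a rich interval, let $A$ be the first child with $|G_A|\ge\rho WL/8$, and let $B$ be the union of the later children. The earlier children hold at most $\beta\rho WL/8$ bits of $G_F$, and $A$ holds at most $\rho WL$. So

$$|G_B|\ge\rho WL(\beta/8-1)\ge\rho WL/\theta ,$$

and (6) holds. Also, $W|B|/|G_A|\le8t$. By subadditivity of entropy and (7),

$$\sum_{A'\text{ child of }F}H(Y_{A'})-H(Y_F)\ \ge\ I(Y_A;Y_B)\ \ge\ \rho WL\,2^{-16t-7}.$$

For intervals that are not rich, the left side is still non-negative. Summing over $F$, and using $t<2^{t-10}$, we get

$$T_j-T_{j+1}\ \ge\ \frac N{4\beta L}\cdot\rho WL\,2^{-16t-7}\ =\ \frac{WN}{t}\,2^{-16t-9}\ >\ 2WN\cdot2^{-17t}.$$

Summing over the $J\ge2^{17t}$ values of $j$ gives $T_0-T_J>2WN$, a contradiction. □

We can now prove Theorem 3.

*Proof.* Since $(2048K)^{2K}\ge64\cdot128^{2K}(2K)!$, Lemma 10 applies to games of up to $2K$ moves.

If $K<k$, the adversary wins by retracting nothing. If $K\le e$, it wins by retracting everything. So $K\ge k$ and $K>e$. For the remaining bound we may assume $e\ge1$.

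Let $\tau=e/(2K)$, and let $s$ be the least integer with $2^s>2K/k$. Then $2^s\le4K/k$. Starting from $(1,1,0)$, apply Lemma 11 for $i=0,\dots,s-1$ with

$$\rho_i=2^{-i},\qquad\theta_i=\tau2^{i-s}.$$

We have $\sum_i\theta_i<\tau$, and $\rho_i\theta_i=\tau2^{-s}$ for every $i$. So $(W,2^{-s},\tau)$ is enforceable for some $W$ with

$$\log W\le s\,2^{306\cdot2^s/\tau}\le2^{307\cdot2^s/\tau}.$$

Suppose that $W\le K$. Add dummy queries to the algorithm so that their number is $W\lceil K/W\rceil\le2K$, and let the adversary use its strategy $\lceil K/W\rceil$ times. It retracts at most $2\tau K=e$ queries, and the final progress is at most $2^{-s}\cdot2K<k$. This contradicts Lemma 10.

Hence $W>K\ge k$, and

$$\log\log k\le\frac{307\cdot2^s}{\tau}\le\frac{2456\,K^2}{ke}.$$

It follows that $K\ge\frac1{50}\sqrt{ke\log\log k}$. □
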